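# A Direct Proof of the Mixture Weight Bound for Conditional Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture weight method trains conditional maximum entropy models on independent subsamples and averages their weight vectors. Mann, McDonald, Mohri, Silberman and Walker proved a dimension-free deviation bound for this average by means of a stability analysis. We prove the same bound, with the same hypotheses and constant, without a stability theorem. The proof writes the error of the average as the minimum of an explicit expression in which each training point occurs once. It is self-contained and quotes no concentration inequality. The same formula yields the other two theorems of their analysis. We also show that the constant in the deviation bound is optimal.

## 1 Introduction

Conditional maximum entropy (maxent) models are log-linear classifiers fitted by regularized maximum likelihood. When the data is spread over $p$ machines, an inexpensive way to train one is to let each machine fit its own $m$ points and to average the results. The main theorem of Mann et al. [7, Theorem 3] concerns this *mixture weight method*. It shows that the distance from the uniform average to the population solution exceeds its mean by only $O(1/\sqrt{pm})$ with high probability. Later work has examined when the mean itself benefits from averaging [11, 16].

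The proof in [7] adapts the stability technique of Bousquet and Elisseeff [1]. It trains on two samples that differ in one point, compares the solutions through Bregman divergences, carries the comparison over to the mixture, and applies McDiarmid's inequality [8]. The comparison can be shortened by using strong convexity directly, as done by Shalev-Shwartz et al. [10] and Chaudhuri et al. [2]. This substitution gives the simplest earlier proof we know. Related bounds for regularized minimizers also establish stability first and concentration second [4, 6].

This paper removes the stability step. A minimizer depends on the data implicitly, which is why its sensitivity requires a theorem. A minimum *value* requires none, since it moves no more than the function being minimized. We therefore express the error of the mixture as a minimum value.

The tools are classical. Our formula is an instance of exact penalization [3], in the form used in bilevel programming [12]. The probabilistic steps are Hoeffding's lemma [5] and the usual one-variable-at-a-time proof of McDiarmid's inequality [8, 13]. In a similar spirit, Nguyen-Cung and Nguyen [9] use the optimal value of the empirical risk to bound excess risk without assuming that a minimizer is stable. Our contribution is to apply exact penalization to the estimation error itself, which we have not seen done before.

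We describe the setting and compare the proofs (Section 2), give the complete argument (Section 3), and show that the bound is tight (Section 4).

## 2 Distributed Training of Conditional Maxent Models

This section fixes the notation, which follows [7], and identifies the steps that the new proof saves.

### 2.1 Optimization Problem

Let $\mathcal X$ be a set of inputs, $\mathcal Y$ a finite set of classes, and $H$ a real Hilbert space of any dimension. The feature map $\Phi\colon\mathcal X\times\mathcal Y\to H$ satisfies $\|\Phi(x,y)\|\le R$ for some $R>0$. A vector $\mathbf u\in H$ defines the model $p_{\mathbf u}[y|x]\propto\exp(\mathbf u\cdot\Phi(x,y))$, whose loss at $z=(x,y)$ is $L_z(\mathbf u)=-\log p_{\mathbf u}[y|x]$.

Given $\lambda>0$ and a distribution $D$ on $\mathcal X\times\mathcal Y$, the target $\mathbf w^\star$ is the minimizer of

$$F^\star(\mathbf u)=\lambda\|\mathbf u\|^2+\mathop{\mathrm E}_{z\sim D}[L_z(\mathbf u)].\tag{1}$$

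### 2.2 Mixture Weight Method

The sample consists of $pm$ independent points with law $D$. Machine $k$ receives $S_k=(z_{k1},\dots,z_{km})$ and returns the minimizer $\mathbf w_k$ of

$$F_{S_k}(\mathbf u)=\lambda\|\mathbf u\|^2+\frac1m\sum_{i=1}^m L_{z_{ki}}(\mathbf u).\tag{2}$$

For $\boldsymbol\mu$ in the probability simplex $\Delta_p$, the output is $\mathbf w_{\boldsymbol\mu}=\sum_k\mu_k\mathbf w_k$. We write $\|\boldsymbol\mu\|$ for the Euclidean norm. The objectives are continuous and strongly convex, so their minimizers exist and are unique. As in [7], the random quantities considered are taken to be measurable.

### 2.3 Comparison of Proofs

Table 1 lists the steps of the three proofs.

| | Mann et al. [7] | [7] shortened using [2, 10] | This paper |
|---|---|---|---|
| Convexity and gradient bound for the loss | separate facts | separate facts | Lemma 1 |
| Solutions on neighboring samples | compared by Bregman divergences | compared by strong convexity | not needed |
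| Effect of one point on the error | deduced from stability | deduced from stability | visible in formula (6) |
| Tail bound | McDiarmid's inequality, quoted | McDiarmid's inequality, quoted | Lemma 1 again |

Table 1: Steps in the proof of the mixture weight bound.

Strong convexity is still used, in the single line (7), and that inequality also underlies the sensitivity lemma of [2]. Since the shortened proof is already brief, the gain over it is mainly in the number of separate arguments. One scalar lemma handles both the loss and the tail. One identity replaces the stability theorem, its transfer to the mixture, and the second perturbation argument that [7] uses for the mean error.

## 3 Theoretical Analysis

We begin with a scalar inequality and derive from it a formula for the error. We then read off bounds on the mean of the error and on its deviation.

**Lemma 1** (Jensen; Hoeffding [5]). *If a random variable $X$ takes its values in an interval of length $2c$, then*

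$$\mathrm E[X]\le\log\mathrm E[e^X]\le\mathrm E[X]+c^2/2.\tag{3}$$

*Proof.* Let $K(t)=\log\mathrm E[e^{tX}]$, so that $K(0)=0$ and $K'(0)=\mathrm E[X]$. The second derivative $K''(t)$ is the variance of $X$ under the law reweighted by $e^{tX-K(t)}$. This variance is at most the mean squared distance to the midpoint of the interval, so $0\le K''\le c^2$. Taylor's formula for $K(1)$ gives (3). □

The increments of the maxent loss have exactly this form. Fix $z=(x,y)$ and $\mathbf u$, and let $\mathbf V=\Phi(x,y')-\Phi(x,y)$ with $y'\sim p_{\mathbf u}[\cdot|x]$. By the definition of the model,

$$L_z(\mathbf u+\mathbf h)-L_z(\mathbf u)=\log\mathrm E[e^{\mathbf h\cdot\mathbf V}].$$

Since $\|\mathbf V\|\le2R$, Lemma 1 gives

$$0\le L_z(\mathbf u+\mathbf h)-L_z(\mathbf u)-\mathbf h\cdot\mathrm E[\mathbf V]\le2R^2\|\mathbf h\|^2.\tag{4}$$

Thus $L_z$ has gradient $\mathrm E[\mathbf V]$ at $\mathbf u$ and lies above its tangent planes. It follows that

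$$\|\nabla L_z(\mathbf u)\|\le2R,\qquad\big(\nabla L_z(\mathbf u)-\nabla L_z(\mathbf u')\big)\cdot(\mathbf u-\mathbf u')\ge0,\tag{5}$$

where the second inequality is the sum of the tangent inequalities at $\mathbf u$ and $\mathbf u'$.

**Theorem 1.** *For every sample, every $\boldsymbol\mu\in\Delta_p$ and every $\mathbf v\in H$,*

$$\|\mathbf w_{\boldsymbol\mu}-\mathbf v\|=\min_{\mathbf u_1,\dots,\mathbf u_p\in H}\Bigg[\Big\|\sum_{k=1}^p\mu_k\mathbf u_k-\mathbf v\Big\|+\sum_{k=1}^p\mu_k\Big\|\mathbf u_k+\sum_{i=1}^m\frac{\nabla L_{z_{ki}}(\mathbf u_k)}{2\lambda m}\Big\|\Bigg].\tag{6}$$

*Proof.* The vector in the last norm is $\mathbf r_k(\mathbf u_k)$, where $\mathbf r_k=\nabla F_{S_k}/(2\lambda)$. Since $\mathbf r_k(\mathbf w_k)=\mathbf 0$, the choice $\mathbf u_k=\mathbf w_k$ attains the left-hand side. For any choice, (5) gives

$$\|\mathbf u_k-\mathbf w_k\|^2\le\big(\mathbf r_k(\mathbf u_k)-\mathbf r_k(\mathbf w_k)\big)\cdot(\mathbf u_k-\mathbf w_k)\le\|\mathbf r_k(\mathbf u_k)\|\,\|\mathbf u_k-\mathbf w_k\|.\tag{7}$$

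Hence the bracket is at least $\|\sum_k\mu_k\mathbf u_k-\mathbf v\|+\sum_k\mu_k\|\mathbf u_k-\mathbf w_k\|\ge\|\mathbf w_{\boldsymbol\mu}-\mathbf v\|$. □

No trained vector appears on the right-hand side of (6). Setting $\mathbf v$ and all the $\mathbf u_k$ equal to $\mathbf w^\star$ leaves only norms of averages of independent centered vectors. Computing their variance (Appendix A) gives the next bound, which is not needed for the main theorem.

**Theorem 2.** *For every $\boldsymbol\mu\in\Delta_p$,*

$$\mathrm E\big[\|\mathbf w_{\boldsymbol\mu}-\mathbf w^\star\|\big]\le\frac{R}{\lambda\sqrt m}.\tag{8}$$

We now prove the main theorem of [7].

**Theorem 3** (Mann et al. [7]). *Let $\boldsymbol\mu\in\Delta_p$ and $0<\delta\le1$. With probability at least $1-\delta$,*

$$\|\mathbf w_{\boldsymbol\mu}-\mathbf w^\star\|\le\mathrm E\big[\|\mathbf w_{\boldsymbol\mu}-\mathbf w^\star\|\big]+\frac{R\|\boldsymbol\mu\|}{\lambda\sqrt{m/2}}\sqrt{\log1/\delta}.\tag{9}$$

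*When all $\mu_k$ equal $1/p$, the last term is $\frac{R}{\lambda\sqrt{pm/2}}\sqrt{\log1/\delta}$.*

*Proof.* Let $\Upsilon=\|\mathbf w_{\boldsymbol\mu}-\mathbf w^\star\|$. Number the points $j=1,\dots,pm$, and set $c_j=\mu_kR/(\lambda m)$ when point $j$ belongs to $S_k$. In the bracket of (6), with $\mathbf v=\mathbf w^\star$, this point occurs once. It contributes a vector of length at most $R/(\lambda m)$ to a norm weighted by $\mu_k$. Changing the point therefore moves the bracket by at most $2c_j$ for all $\mathbf u_1,\dots,\mathbf u_p$, and so moves the minimum $\Upsilon$ by at most $2c_j$.

Let $\Upsilon_j$ be $\Upsilon$ with the first $j$ points integrated out, so that $\Upsilon_0=\Upsilon$ and $\Upsilon_{pm}=\mathrm E[\Upsilon]$. Averaging preserves the bound just obtained. Thus $\Upsilon_{j-1}$, as a function of point $j$ alone, ranges in an interval of length $2c_j$ and has mean $\Upsilon_j$. For $t\ge0$, apply Lemma 1 to $t\Upsilon_{j-1}$ in that variable and integrate over the others:

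$$\mathrm E[e^{t\Upsilon_{j-1}}]\le e^{t^2c_j^2/2}\,\mathrm E[e^{t\Upsilon_j}].$$

Chaining these inequalities gives

$$\mathrm E\big[e^{t(\Upsilon-\mathrm E[\Upsilon])}\big]\le e^{t^2\sigma^2/2},\qquad\sigma^2=\sum_{j=1}^{pm}c_j^2=\frac{R^2\|\boldsymbol\mu\|^2}{\lambda^2m}.\tag{10}$$

By Markov's inequality with $t=\epsilon/\sigma^2$, we have $\Pr[\Upsilon>\mathrm E[\Upsilon]+\epsilon]\le e^{-\epsilon^2/(2\sigma^2)}$. Taking $\epsilon=\sigma\sqrt{2\log1/\delta}$ proves (9). For equal weights, $\|\boldsymbol\mu\|=1/\sqrt p$. □

The two remaining theorems of [7] follow by taking $p=1$. Let $\mathbf w$ be trained on $m$ points, and let $\mathbf w'$ be trained after one of them is changed. With $\mathbf v$ held at $\mathbf w$, the minimum in (6) is zero before the change and hence at most $2R/(\lambda m)$ after it. This is the stability bound $\|\mathbf w'-\mathbf w\|\le2R/(\lambda m)$ of [7, Theorem 1].

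Next, (8) and (9) show that, with probability at least $1-\delta$,

$$\|\mathbf w-\mathbf w^\star\|\le\frac{R}{\lambda\sqrt m}\Big(1+\sqrt{2\log1/\delta}\Big).\tag{11}$$

This implies [7, Theorem 2], which has $\sqrt2$ in place of the leading $1$. The small improvement comes only from a tighter variance estimate.

## 4 Tightness of the Bound

This section shows that Theorem 3 contains the classical deviation bound for the norm of a sample mean. As a result, its constant is optimal, and every proof of it must establish at least that bound.

**Theorem 4.** *The factor $\sqrt2$ in the deviation term $\sqrt2\,R\|\boldsymbol\mu\|\sqrt{\log1/\delta}/(\lambda\sqrt m)$ of (9) cannot be replaced by a smaller universal constant.*

*Proof.* Suppose that (9) holds with $C>0$ in place of $\sqrt2$. Let $\mathcal X$ be the unit ball of a separable Hilbert space, $\mathcal Y=\{1,\dots,q\}$, and $R=\lambda=1$. Set $\Phi(x,1)=x$ and $\Phi(x,y)=-x$ for $y\ne1$. Draw $x$ from any distribution and give every point the label $1$.

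Here $\nabla L_z(\mathbf u)=-2x(1-p_{\mathbf u}[1|x])$, so the optimality conditions read

$$\mathbf w_k=\frac1m\sum_{i=1}^m x_{ki}\big(1-p_{\mathbf w_k}[1|x_{ki}]\big),\qquad\mathbf w^\star=\mathrm E\big[x\big(1-p_{\mathbf w^\star}[1|x]\big)\big].$$

These vectors lie in the unit ball, on which $p_{\mathbf u}[1|x]\le e^2/q$. For equal weights, $\mathbf w_{\boldsymbol\mu}$ is therefore within $e^2/q$ of the mean $\bar x$ of all $n=pm$ inputs, and $\mathbf w^\star$ is within $e^2/q$ of $\mathrm E[x]$. Letting $q\to\infty$ yields

$$\Pr\bigg[\|\bar x-\mathrm E[x]\|>\mathrm E\big[\|\bar x-\mathrm E[x]\|\big]+C\sqrt{\frac{\log1/\delta}{n}}\bigg]\le\delta.\tag{12}$$

Now let $x$ be a uniform random sign in $\mathbb R$, so that $\mathrm E[|\bar x|]\le1/\sqrt n$. As $n\to\infty$, the central limit theorem turns (12) into $\Pr[|G|>1+C\sqrt{\log1/\delta}]\le\delta$ for a standard Gaussian $G$. The left-hand side is $\delta^{C^2/2+o(1)}$ as $\delta\to0$. Hence $C\ge\sqrt2$. □

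The standard proof of (12) with $C=\sqrt2$ rests on an idea of Yurinskii [14]. It observes that each point contributes one bounded vector inside a norm, and then integrates out the points in turn. Given (6), the proof of Theorem 3 consists of these same two steps.

## 5 Conclusion

The error of the mixture weight method is the optimal value of a problem in which every training point appears once, through a bounded term. This identity and Hoeffding's lemma prove the deviation bound of Mann et al. with its optimal constant, by the same steps as for a sample mean. Their stability and single-sample convergence bounds follow from the same identity.

## A Proof of Theorem 2

Bounding the error by an average of gradients at $\mathbf w^\star$ is the idea of [7, Appendix A]; see also [15]. Here that bound is a substitution into (6).

*Proof.* Let $\boldsymbol\xi(z)=\mathbf w^\star+\nabla L_z(\mathbf w^\star)/(2\lambda)$. Taking $\mathbf v=\mathbf u_1=\dots=\mathbf u_p=\mathbf w^\star$ in (6) gives

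$$\|\mathbf w_{\boldsymbol\mu}-\mathbf w^\star\|\le\sum_{k=1}^p\mu_k\Big\|\frac1m\sum_{i=1}^m\boldsymbol\xi(z_{ki})\Big\|.\tag{13}$$

Integrating (4) over $z$ shows that

$$F^\star(\mathbf w^\star+\mathbf h)-F^\star(\mathbf w^\star)=2\lambda\,\mathrm E[\mathbf h\cdot\boldsymbol\xi]+O(\|\mathbf h\|^2).$$

Since $\mathbf w^\star$ minimizes $F^\star$, the linear term vanishes: $\mathrm E[\mathbf h\cdot\boldsymbol\xi]=0$ for every $\mathbf h\in H$. Together with (5), this gives

$$\mathrm E[\|\boldsymbol\xi\|^2]=\mathrm E[\|\boldsymbol\xi-\mathbf w^\star\|^2]-\|\mathbf w^\star\|^2\le R^2/\lambda^2.$$

By independence, it also gives $\mathrm E[\boldsymbol\xi(z_{ki})\cdot\boldsymbol\xi(z_{ki'})]=0$ for $i\ne i'$. Each norm on the right of (13) therefore has second moment at most $R^2/(\lambda^2m)$, and hence mean at most $R/(\lambda\sqrt m)$. Since $\sum_k\mu_k=1$, (8) follows. □
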